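\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathscr{U}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\relO}{\succsim_{\mathrm{O}}}
\newcommand{\relB}{\succsim_{\mathrm{B}}}

\title{Random clocks and an axiomatic foundation\\ for Blackwell's criteria on bounded reward streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes Blackwell's $1$-optimality criterion on the space of all bounded streams of expected rewards. The new ingredient is the principle that an agent who does not discount should keep her rankings when the periods are given random integer lengths, provided that the lengths are exchangeable. Infinite means are allowed. We prove that $1$-optimality is the greatest preorder that obeys this principle together with the Pareto and anonymity axioms. Hence, in any Markov decision process with bounded rewards, a policy that is optimal for some such preorder is $1$-optimal. If we add a standard finite-horizon consistency axiom and the converse of the principle for i.i.d.\ lengths, then $1$-optimality is the only preorder that remains. Neither translation invariance nor stationarity is assumed. We also show that Blackwell optimality is the greatest preorder that respects a strict form of overtaking and obeys the principle for a restricted (tight) class of random lengths.
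\end{abstract}

\section{Introduction}

This paper derives Blackwell's criteria for undiscounted Markov decision processes (MDPs) from axioms that mention neither discounting nor long-run averaging. The results concern all bounded reward streams. They therefore apply to nonstationary policies and to infinite state spaces, as long as rewards are bounded.

An agent who does not discount has to rank sequences of expected rewards whose sums usually diverge. Comparing partial sums gives the overtaking criterion, under which even a three-state MDP can lack an optimal policy. Comparing long-run averages ignores every finite gain or loss. Blackwell \cite{Bla62} proposed to discount and then let the discount factor tend to one. This produces two criteria, now called \emph{$1$-optimality} and \emph{Blackwell optimality}, and both admit stationary optimal policies in finite MDPs. But it is not obvious why an agent who rejects discounting should care about discounted values. Abel's method is one of many ways to sum a divergent series. Ces\`aro's method, for instance, leads to Veinott's \cite{Vei66} average overtaking criterion, which in general is a different criterion \cite{BFZ14}.

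Jonsson \cite{Jon17} asked whether the criteria of Blackwell and Veinott are the only reasonable ones, and which axioms describe them. He gave answers for the streams that stationary policies generate in finite MDPs. His work builds on that of Jonsson and Voorneveld \cite{JV18}, who studied $1$-optimality as a welfare criterion, under the name limit-discounted utilitarianism, and characterized it for summable and eventually periodic streams. On these domains the Abel and Ces\`aro methods agree, so the results cannot choose between them. For arbitrary policies, \cite[Theorem 4]{Jon17} gives conditions under which average overtaking optimality is sufficient for optimality, but no converse. To our knowledge, neither of Blackwell's criteria has been axiomatized on all bounded streams. We consider three questions.

\begin{quote}
Q1. Is there a principle of zero discounting under which every optimal policy, in every MDP with bounded rewards, must be $1$-optimal?

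Q2. Which axioms determine $1$-optimality on all bounded streams, including which pairs it leaves unranked?

Q3. Does Blackwell optimality have a foundation of the same kind?
\end{quote}

Our answers rest on one observation: if delay is costless, then it should not matter how long the periods last. We allow the lengths of the periods to be random, and require only that their joint law treat all periods alike. We call such a sequence of lengths a \emph{clock}.

Theorem \ref{thm1} states that if a Paretian and anonymous preorder is preserved by clocks, then each of its weak preferences is also a weak preference of the $1$-optimality criterion. This answers Q1. Theorem \ref{thm2} answers Q2: with a finite-horizon consistency axiom, and invariance in both directions under i.i.d.\ clocks, the preorder must equal $1$-optimality. Stationarity, translation invariance and the compensation principle, which serve as axioms in \cite{Jon17,JV18}, become consequences. Theorem \ref{thm3} answers Q3 by identifying Blackwell optimality as the greatest preorder that respects a strict form of overtaking and is preserved by tight clocks. Clocks may have infinite mean, and Appendix B shows that Theorems \ref{thm1} and \ref{thm2} depend on this.

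\section{Preliminaries}\label{sec:prelim}

Let $\N=\{1,2,\dots\}$, and let $\U$ be the space of bounded real sequences $u=(u_1,u_2,\dots)$, called \emph{streams}, with the supremum norm $\|u\|$. Inequalities between streams are coordinatewise. A stream is \emph{summable} if $\|u\|_1=\sum_t|u_t|$ is finite. We write $e_t$ for the $t$th unit vector and regard probability distributions on $\N$ as streams. For $T\in\N$ and $0\le\beta<1$, put
\begin{equation}\label{eq:abel}
\sigma_T(u)=\sum_{t=1}^Tu_t,\qquad
\hat u(\beta)=\sum_{t=1}^\infty u_t\beta^t=(1-\beta)\sum_{T=1}^\infty\sigma_T(u)\beta^T .
\end{equation}
The phrase ``near $1$'' means ``on some interval $(\beta_0,1)$''.

Preferences are described by a preorder $\succsim$ on $\U$, that is, a reflexive and transitive relation. Its strict and symmetric parts are $\succ$ and $\sim$. We say that $\succsim$ is \emph{contained in} $\succsim'$ if $u\succsim v$ implies $u\succsim'v$. The \emph{greatest} preorder with given properties is one that has these properties and contains every other preorder that has them. Three preorders will be of interest:
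\begin{align*}
&\text{(overtaking)} && u\relO v\iff \liminf_{T\to\infty}\sigma_T(u-v)\ge0,\\
&\text{($1$-optimality)} && u\succsim_1 v\iff \liminf_{\beta\to1^-}\bigl(\hat u(\beta)-\hat v(\beta)\bigr)\ge0,\\
&\text{(Blackwell optimality)} && u\relB v\iff \hat u\ge\hat v\text{ near }1.
\end{align*}

Consider an MDP with bounded rewards and any state and action spaces, and fix a class $\Pi$ of policies. These may be randomized and history dependent. An initial state $s$ and a policy $\pi$ determine a stream $u(s,\pi)\in\U$ of expected rewards. As in \cite{Jon17}, a policy $\pi^*\in\Pi$ is \emph{$\succsim$-optimal} if $u(s,\pi^*)\succsim u(s,\pi)$ for all $s$ and all $\pi\in\Pi$. By ``$1$-optimal'' we mean $\succsim_1$-optimal. If $\succsim$ is contained in $\succsim'$, then every $\succsim$-optimal policy is $\succsim'$-optimal.

A \emph{clock} is an exchangeable sequence $\tau=(\tau_1,\tau_2,\dots)$ of $\N$-valued random variables. By de Finetti's theorem, a clock is obtained by drawing a random distribution $p$ on $\N$ and then drawing the $\tau_i$ independently from $p$. It is a \emph{renewal clock} if $p$ is not random. It is \emph{tight} if there are constants $q_n\to1$ such that $\sigma_n(p)\ge q_n$ almost surely for every $n$. A clock is tight whenever $p$ has finitely many possible values.

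We interpret $\tau_t$ as the length of period $t$, so that the $t$th reward is paid at date $S_t=\tau_1+\dots+\tau_t$. Running $u$ on the clock $\tau$ gives the stream $u^\tau$ of expected rewards by date:
\[
u^\tau_n=\sum_{t=1}^n u_t\,\PP(S_t=n),\qquad n\in\N .
\]
The map $u\mapsto u^\tau$ is linear and monotone. For fixed $n$ the events $\{S_t=n\}$ are disjoint, so $\|u^\tau\|\le\|u\|$. Moreover,
\begin{equation}\label{eq:clock}
\sigma_T(u^\tau)=\sum_{t}u_t\,\PP(S_t\le T),\qquad
\widehat{u^\tau}(\beta)=\E\bigl[\hat u(\hat p(\beta))\bigr].
\end{equation}
Here $\hat p$ is an increasing homeomorphism of $[0,1)$. It satisfies $\hat p(\beta)\le\beta$, which justifies the interchange of sum and expectation in the second formula.

\section{A motivating example}

The following three-state example is the version in \cite{Jon17} of an example of Denardo and Miller \cite{DM68}.

\begin{example}\label{ex1}
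The agent makes a single decision, after which the system cycles between two states. Depending on the decision, she receives
\[
u=(2,0,2,0,\dots)\qquad\text{or}\qquad v=(c,2,0,2,0,\dots),
\]
where $0<c<2$. The partial sums of $d=u-v$ alternate between $2-c$ and $-c$, so no policy is overtaking optimal.

Now toss a fair coin at each date, and let the current period end when it shows heads. This is the renewal clock with $p_n=2^{-n}$ and $\hat p(\beta)=\beta/(2-\beta)$. Since $\hat d(\beta)=2\beta/(1+\beta)-c\beta$, formula \eqref{eq:clock} gives $\widehat{d^\tau}(\beta)=\beta-c\hat p(\beta)$. Therefore
\[
\sigma_T(d^\tau)=1-c+c\,2^{-T}.
\]
The oscillation has disappeared, and $u^\tau\relO v^\tau$ exactly when $c\le1$. This is also the condition for $u\succsim_1v$. \qed
\end{example}

For a stationary policy with transition matrix $Q$, this clock replaces $Q$ by $(I+Q)/2$ and halves the rewards. It is thus the familiar aperiodicity transformation \cite{Sch71,Put94}. That transformation is normally a computational device. We read it as a statement about preferences: the agent receives the same rewards in the same order, and only the waiting times have changed.

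The symmetry of the clock matters. If odd periods had length $1$ and even periods had length $9$, then the lead $2-c$ would be in force at nine dates out of ten, and the Abel sum of the difference would move from $1-c$ to $1.8-c$. Exchangeability excludes spacings that favor some periods over others.

\section{Axioms}\label{sec:axioms}

Our first three axioms are those numbered in the same way in \cite{Jon17}. They are the Pareto principle, anonymity, and a weak form of Brock's \cite{Bro70} consistency condition. Let $u_{[n]}=(u_1,\dots,u_n,0,0,\dots)$. Each axiom is required for all $u,v\in\U$.
\begin{quote}
\ax{A1}. If $u\ge v$ and $u\ne v$, then $u\succ v$.

\ax{A2}. If $u$ arises from $v$ by swapping two coordinates, then $u\sim v$.

\ax{A3}. If $u_{[n]}\succ v_{[n]}$ for all sufficiently large $n$, then $u\succsim v$.
\end{quote}
By transitivity, \ax{A2} extends to \emph{finite permutations}, which move finitely many coordinates. These three axioms do not say how a gain in one period trades off against a loss in another.

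The other two axioms express indifference to the pace at which rewards arrive.
\begin{quote}
\ax{C1}. If $u\succsim v$, then $u^\tau\succsim v^\tau$ for every clock $\tau$.

\ax{C2}. If $u^\tau\succsim v^\tau$ for some renewal clock $\tau$, then $u\succsim v$.
\end{quote}
Together they say that i.i.d.\ period lengths with a known law leave the ranking unchanged. Axiom \ax{C1} adds a sure-thing requirement: a preference that holds under each law also holds when the law is uncertain. We do not ask for the converse in that case, since averaging over laws may make two unranked streams comparable. Discounting at a fixed factor $\beta\in(0,1)$ violates both axioms, because doubling every period replaces $\beta$ by $\beta^2$. As $u^\tau$ is a stream of expected rewards, the axioms inherit the risk neutrality of the framework.

\begin{proposition}\label{prop1}
The preorder $\succsim_1$ satisfies \ax{A1}--\ax{A3}, \ax{C1} and \ax{C2}. The preorder $\relO$ satisfies \ax{A1}--\ax{A3} and \ax{C1}.
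\end{proposition}

\begin{proof}
Put $d=u-v$. Axioms \ax{A1} and \ax{A2} are immediate for both preorders. For both, $u_{[n]}$ is strictly preferred to $v_{[n]}$ exactly when $\sigma_n(d)>0$. This gives \ax{A3}, directly for $\relO$ and through \eqref{eq:abel} for $\succsim_1$.

If $u\succsim_1v$, then $\hat d$ is bounded below on $[0,1)$. Since $\hat p(\beta)\to1$ as $\beta\to1^-$, Fatou's lemma and \eqref{eq:clock} give $u^\tau\succsim_1v^\tau$. For a renewal clock, $\widehat{d^\tau}=\hat d\circ\hat p$ has the same lower limit at $1$ as $\hat d$, which gives \ax{C2}.

Finally, $\sigma_T(d^\tau)=\E[\sigma_{N(T)}(d)]$, where $N(T)$ is the number of $t$ with $S_t\le T$ and $\sigma_0=0$. If $u\relO v$, then the partial sums of $d$ are bounded below. Since $N(T)\to\infty$, Fatou's lemma gives $u^\tau\relO v^\tau$.
\end{proof}

\section{A rigidity result}

The overtaking criterion satisfies \ax{A1}, \ax{A2} and \ax{C1}, but ranks too few pairs. Our first theorem determines how many more pairs can be ranked without giving up one of these properties.

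\begin{theorem}\label{thm1}
If a preorder $\succsim$ on $\U$ satisfies \ax{A1}, \ax{A2} and \ax{C1}, then $u\succsim v$ implies $u\succsim_1v$. Thus $\succsim_1$ is the greatest preorder that satisfies these three axioms.
\end{theorem}

The proof starts from a weak preference that $\succsim_1$ does not share and transforms it into a violation of \ax{A1}. The general idea of using independent randomness to turn a comparison of totals into dominance appears, for lotteries, in Pomatto, Strack and Tamuz \cite{PST20}. We need three kinds of clocks.

The first absorbs finitely many losses. Let $\gamma$ be the renewal clock with $\hat p(\beta)=1-\sqrt{1-\beta}$. The lemma below is in the spirit of P\'olya's theorem on multipliers that make the coefficients of a positive polynomial positive \cite{Pol28}.

\begin{lemma}\label{lem1}
Let $d\in\U$ and $N\in\N$ be such that $\sigma_N(d)>0$ and $d_t\ge0$ for $t>N$. Then $d$ has a finite permutation $d'$ such that $(d')^\gamma$ is nonnegative and nonzero.
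\end{lemma}

\begin{proof}
List $d_1,\dots,d_N$ in decreasing order as $a_0\ge\dots\ge a_{N-1}$. Their total is positive, so all the sums $A_j=a_0+\dots+a_j$ are positive. For $0\le\xi\le1$,
\begin{equation}\label{eq:poly}
\sum_{j=0}^{N-1}a_j\xi^j=\sum_{j=0}^{N-2}A_j(\xi^j-\xi^{j+1})+A_{N-1}\xi^{N-1}\ge\min_jA_j>0.
\end{equation}
For $M>N$, exchange the block of coordinates $1,\dots,N$ with the block $M,\dots,M+N-1$, placing $a_j$ at position $M+j$. Call the result $d'$. Its other coordinates are nonnegative. With $P_t(n)=\PP(S_t=n)$ for the clock $\gamma$, we therefore have
\begin{equation}\label{eq:block}
(d')^\gamma_n\ge\sum_{j=0}^{N-1}a_jP_{M+j}(n).
\end{equation}
The right side is zero for $n<M$. We show that, if $M$ is large, it is positive for all $n\ge M$.

Since $\hat p=\beta/(2-\hat p)$, Lagrange inversion gives
\[
P_t(n)=\frac{t\,(2n-t-1)!}{n!\,(n-t)!}\,2^{t-2n}\qquad(n\ge t),
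\]
while $P_t(n)=0$ for $n<t$. Hence, for $t\ge2$ and every $n$,
\[
P_{t+1}(n)=\frac{t+1}{t}\,\xi_t\,P_t(n),\qquad\text{where }\ \xi_t=\frac{2(n-t)^+}{2(n-t)^++t-1}\in[0,1].
\]
Both partial derivatives of $a/(a+b)$ are at most $1/b$ in absolute value when $a\ge0$ and $b>0$. Thus $|\xi_{t+1}-\xi_t|\le3/(t-1)$. For $n\ge M$ and $0\le j<N$, it follows that
\[
\Bigl|\frac{P_{M+j}(n)}{P_M(n)}-\xi_M^{\,j}\Bigr|
=\Bigl|\frac{M+j}{M}\prod_{t=M}^{M+j-1}\xi_t-\xi_M^{\,j}\Bigr|\le\frac{3N^2+N}{M-1}.
\]
This bound does not depend on $n$. Together with \eqref{eq:poly}, it shows that for large $M$ the right side of \eqref{eq:block} is positive for all $n\ge M$.
\end{proof}

The second kind of clock is invertible, and it will do the work usually done by translation invariance. Given a renewal clock $\tau$, let $\tau^*$ be the clock that equals $(1,1,\dots)$ with probability $2/3$ and follows $\tau$ with probability $1/3$. This is a tight clock.

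\begin{lemma}\label{lem2}
For every renewal clock $\tau$ and every $u\in\U$, there is a $w\in\U$ with $w^{\tau^*}=u$.
\end{lemma}

\begin{proof}
We have $w^{\tau^*}=\frac23(w+\frac12w^\tau)$. The operator $w\mapsto\frac12w^\tau$ has norm at most $\frac12$ on the Banach space $\U$, so the Neumann series provides an inverse.
\end{proof}

The third kind of clock makes the partial sums of $d^\tau$ follow the values of $\hat d$ along a prescribed sequence of discount factors, whatever $\hat d$ does in between. It is constructed in Appendix A.

\begin{lemma}\label{lem3}
Let $0=b_0<b_1<\cdots$ tend to $1$, and let $\varepsilon_1,\varepsilon_2,\dots$ be positive. There are integers $0=m_0<m_1<\cdots$ with $m_k-m_{k-1}\ge1/\varepsilon_k$, distributions $h^{(k)}$ supported in $(m_{k-1},m_k]$, and a tight clock $\tau$ with the following property. For every $d\in\U$,
\begin{equation}\label{eq:decomp}
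d^\tau=\sum_{k=1}^\infty\bigl(\hat d(b_k)-\hat d(b_{k-1})\bigr)h^{(k)}+r,
\end{equation}
where
\begin{enumerate}
\item[\textup{(i)}] $\|r\|_1\le\|d\|\sum_k\varepsilon_k$;
\item[\textup{(ii)}] $|\sigma_T(r)|\le\|d\|(\varepsilon_k+2\varepsilon_{k-1})$ whenever $k\ge3$ and $m_{k-1}<T\le m_k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\D=\{v-u: u\succsim v\}$. By \ax{A1}, this set contains no nonnegative nonzero stream. Also by \ax{A1}, if $d\in\D$ and $x\in\U$ satisfies $x\le d$, then $x\in\D$. By \ax{A2} and \ax{C1}, $\D$ is closed under finite permutations and under clocks. We must show that $\limsup_{\beta\to1^-}\hat d(\beta)\le0$ for each $d\in\D$.

\emph{Step 1: no stream in $\D$ satisfies the hypothesis of Lemma \ref{lem1}.} Otherwise $\D$ would contain the nonnegative nonzero stream $(d')^\gamma$.

\emph{Step 2: no summable stream in $\D$ has a positive sum.} Suppose that $u\succsim v$ and that $v-u$ is summable with sum $2\varepsilon>0$. After running both streams on the constant clock $(3,3,\dots)$, we may assume that $u_1=u_2=0$. Put $u'=u+\varepsilon e_2$ and $x=v-u'$. Then $u'\succsim v$, and $x$ is summable with sum $\varepsilon$.

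We first construct a distribution $p$ such that $p*p-p$ dominates a multiple of the tail of $|x|$. Here $p*p$ is the law of the sum of two independent draws from $p$. Let $z_n=3|x_n|/\varepsilon$, and choose $n_0\ge2$ with $\sum_{n>n_0}z_n\le1/8$. Define
\[
p_n=\sum_{m>n}(2/3)^{m-n}z_m\qquad(n\ge n_0).
\]
These numbers add up to at most $1/4$. Put the remaining mass at $1$, so that $p_1\ge3/4$. For $n>n_0$ we have $p_{n-1}=\frac23(z_n+p_n)$, and hence
\begin{equation}\label{eq:conv}
(p*p)_n-p_n\ge2p_1p_{n-1}-p_n\ge z_n .
\end{equation}

Let $\tau$ be the renewal clock with law $p$. By Lemma \ref{lem2}, $u'=w^{\tau^*}$ for some $w\in\U$. For the clock $\tau^*$, the first two coordinates of this equation read
\[
0=w_1\PP(S_1=1),\qquad \varepsilon=w_1\PP(S_1=2)+w_2\PP(S_2=2).
\]
So $w_1=0$ and $w_2\ge\varepsilon$. Swapping these two coordinates of $w$ gives $w'=w-w_2(e_2-e_1)$. By \ax{A2} and \ax{C1}, $(w')^{\tau^*}\succsim u'\succsim v$. Thus $\D$ contains
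\[
y=v-(w')^{\tau^*}=x+\tfrac23w_2(e_2-e_1)+\tfrac13w_2(p*p-p).
\]
This stream is summable with sum $\varepsilon$, and \eqref{eq:conv} gives $y_n\ge x_n+|x_n|\ge0$ for $n>n_0$. It therefore satisfies the hypothesis of Lemma \ref{lem1} for large $N$, contrary to Step 1.

\emph{Step 3: the general case.} Suppose that $d\in\D$ and that $\ell=\limsup_{\beta\to1^-}\hat d(\beta)$ lies in $(0,\infty]$. Choose $0=b_0<b_1<\cdots$ tending to $1$ such that $(\hat d(b_k))_{k\ge1}$ is monotone with limit $\ell$. Apply Lemma \ref{lem3} with $\varepsilon_k$ so small that $\|r\|_1<\min\{\ell,1\}$. We have $d^\tau\in\D$.

If $\ell<\infty$, then the coefficients in \eqref{eq:decomp} are absolutely summable, by monotonicity, and their sum is $\ell$. So $d^\tau$ is summable with a positive sum, contrary to Step 2.

If $\ell=\infty$, then the coefficients with $k\ge2$ are nonnegative. Choose $K$ with $\hat d(b_K)>1$ and delete the terms with $k>K$ from \eqref{eq:decomp}. What remains is a summable stream $x\le d^\tau$ with a positive sum. Then $x\in\D$, again contrary to Step 2.

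This proves that $\succsim$ is contained in $\succsim_1$. The last assertion of the theorem follows from Proposition \ref{prop1}.
\end{proof}

\begin{corollary}\label{cor1}
Let $\succsim$ satisfy \ax{A1}, \ax{A2} and \ax{C1}.
\begin{enumerate}
\item[\textup{(a)}] In every MDP with bounded rewards, and within every class of policies, each $\succsim$-optimal policy is $1$-optimal.
\item[\textup{(b)}] The preorder $\succsim$ is not complete.
\end{enumerate}
\end{corollary}

Part (a) is immediate. Part (b) holds because $\succsim_1$ is incomplete; Appendix B exhibits an unranked pair.

Part (a) may be compared with \cite[Theorem 1]{Jon17}. That theorem assumes \ax{A3}, stationarity and translation invariance where we assume \ax{C1}, and it covers stationary policies in finite MDPs. As for part (b), complete preorders satisfying \ax{A1} and \ax{A2} do exist \cite{Sve80}, although none can be described explicitly \cite{Lau10,Zam07}. Axiom \ax{C1} excludes all of them, and leaves a greatest preorder with an explicit formula.

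\section{Characterizations}

The characterizations of overtaking criteria in \cite{AT04,BM07} identify the least relation that satisfies certain axioms, and they allow the agent to rank further pairs. The evaluations of long-run average type in \cite{LW24,Ney23} rank all streams in their domains but violate \ax{A1}. Theorem \ref{thm1} makes a different kind of result possible. Since it bounds the preorder from above, a matching bound from below determines every comparison and every incomparability.

\subsection{The $1$-optimality criterion}

\begin{theorem}\label{thm2}
A preorder on $\U$ satisfies \ax{A1}, \ax{A2}, \ax{A3}, \ax{C1} and \ax{C2} if and only if it equals $\succsim_1$.
\end{theorem}

For the lower bound we use renewal clocks with very heavy tails. A sum of such lengths is governed by its largest term, a phenomenon analyzed by Darling \cite{Dar52}. The probability $\PP(S_t\le T)$ is then close to $\PP(\tau_1\le T)^t$, so that the partial sums in \eqref{eq:clock} behave like discounted sums.

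\begin{lemma}\label{lem4}
If $d\in\U$ and $\hat d>0$ near $1$, then there is a renewal clock $\tau$ such that $\sigma_T(d^\tau)>0$ for all large $T$ and $\sum_T\sigma_T(d^\tau)=\infty$.
\end{lemma}

\begin{proof}
We may assume that $\|d\|\le1$. Put $\Lambda(\beta)=\sum_{t\ge1}\beta^t=\beta/(1-\beta)$. Take numbers $0<b_1<b_2<\cdots$ tending to $1$ and positive integers $m_1<m_2<\cdots$. Let $\tau$ be the renewal clock with values in $\{m_1,m_2,\dots\}$ and $\PP(\tau_1\le m_k)=b_k$.

Let $k\ge2$ and $m_k\le T<m_{k+1}$. If $S_t\le T$, then each of $\tau_1,\dots,\tau_t$ is at most $m_k$. So $\PP(S_t\le T)\le b_k^t$. If $t\le m_k/m_{k-1}$ and each of them is at most $m_{k-1}$, then $S_t\le T$. So $\PP(S_t\le T)\ge b_{k-1}^t$ for these $t$. By \eqref{eq:clock},
\begin{equation}\label{eq:slow}
\bigl|\sigma_T(d^\tau)-\hat d(b_k)\bigr|\le\Lambda(b_k)-\Lambda(b_{k-1})+\sum_{t>m_k/m_{k-1}}b_{k-1}^t .
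\end{equation}

Choose $b_1$ so that $\hat d>0$ on $[b_1,1)$. On each compact subinterval, $\hat d$ has a positive minimum and $\Lambda$ is uniformly continuous. We can therefore choose the remaining $b_k$, tending to $1$, so that $\Lambda(b_k)-\Lambda(b_{k-1})\le\hat d(b_k)/4$. Then let the $m_k$ grow so fast that the last sum in \eqref{eq:slow} is at most $\hat d(b_k)/4$ and $m_{k+1}-m_k\ge1/\hat d(b_k)$. Now $\sigma_T(d^\tau)\ge\hat d(b_k)/2$ on each block $m_k\le T<m_{k+1}$ with $k\ge2$, and each such block contributes at least $1/2$ to $\sum_T\sigma_T(d^\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Proposition \ref{prop1}, $\succsim_1$ satisfies the axioms. Let $\succsim$ be any preorder that satisfies them. It is contained in $\succsim_1$ by Theorem \ref{thm1}. We prove the reverse inclusion in three steps.

\emph{Step 1: if $\sigma_n(u-v)>0$ for all large $n$, then $u\succsim v$.} Fix $n$ with $\sigma_n(u-v)>0$ and apply Lemma \ref{lem1} to $u_{[n]}-v_{[n]}$. Let $u'$ and $v'$ be the images of $u_{[n]}$ and $v_{[n]}$ under the permutation that it provides. Then $(u')^\gamma\succ(v')^\gamma$ by \ax{A1}. So $u'\succsim v'$ by \ax{C2}, while $v'\succsim u'$ is excluded by \ax{C1}. By \ax{A2}, $u_{[n]}\succ v_{[n]}$. The claim now follows from \ax{A3}.

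\emph{Step 2: if $\hat u>\hat v$ near $1$, then $u\succsim v$.} Lemma \ref{lem4} and Step 1 give a renewal clock with $u^\tau\succsim v^\tau$, and \ax{C2} applies.

\emph{Step 3: if $u\succsim_1v$, then $u\succsim v$.} The function $\delta=\max\{\hat v-\hat u,0\}$ tends to $0$ at $1$. Choose $0<\beta_1<\beta_2<\cdots$ tending to $1$ with $12\delta\le2^{-k-1}$ on $[\beta_k,1)$. Choose integers $m_1<m_2<\cdots$ with $\beta_{k+1}^{m_k}\le1/2$. Let $\tau$ be the renewal clock whose law $p$ gives mass $2^{-k}$ to $m_k$. For $\beta_k\le\beta\le\beta_{k+1}$,
\begin{equation}\label{eq:delta}
1-\hat p(\beta)\ge2^{-k}(1-\beta^{m_k})\ge2^{-k-1}\ge12\delta(\beta).
\end{equation}

Let $y\in\U$ be the stream with $\sigma_1(y)=-1$ and $\sigma_T(y)=2^{-T}$ for $T\ge2$. By \eqref{eq:abel}, $\hat y(\beta)\le-\beta(1-\beta)/2$. Use Lemma \ref{lem2} to write $u=w^{\tau^*}$. Step 1 gives $w\succsim w-y$. So, by \ax{C1},
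\[
u\succsim u',\qquad\text{where }u'=u-y^{\tau^*}.
\]
When $\beta\ge\beta_1$ and $\hat p(\beta)\ge1/2$, we obtain from \eqref{eq:clock} and \eqref{eq:delta} that
\[
\widehat{u'}(\beta)-\hat u(\beta)=-\tfrac23\hat y(\beta)-\tfrac13\hat y(\hat p(\beta))
>\tfrac16\,\hat p(\beta)\bigl(1-\hat p(\beta)\bigr)\ge\delta(\beta).
\]
Hence $\widehat{u'}>\hat v$ near $1$. Step 2 gives $u'\succsim v$, and so $u\succsim v$.
\end{proof}

The preorder $\succsim_1$ is stationary and translation invariant, and it satisfies the compensation principle \cite{JV18}. All three properties therefore follow from the axioms of Theorem \ref{thm2}.

The axioms also guarantee that optimal policies exist in finite MDPs. By Blackwell's theorem, such an MDP has a stationary policy that maximizes the $\beta$-discounted reward over all policies, from every state, for all $\beta$ near $1$ (\cite{Bla62}; see also \cite[Chapter 10]{Put94}). Under the five axioms, this policy is $\succsim$-optimal among all policies.

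\begin{remark}
A single clock converts all of $\succsim_1$ into overtaking. Take $m_k=k!$ and $b_k=\sqrt k/(1+\sqrt k)$ in the proof of Lemma \ref{lem4}. Then $\Lambda(b_k)=\sqrt k$, and the right side of \eqref{eq:slow}, which holds for any $d$ with $\|d\|\le1$, tends to $0$. Also $|\hat d(\beta)-\hat d(b_k)|\le\sqrt k-\sqrt{k-1}$ on $[b_{k-1},b_k]$. For this clock, therefore,
\[
u\succsim_1v\iff u^\tau\relO v^\tau\qquad\text{for all }u,v\in\U .
\]
So every preorder that contains $\relO$ and satisfies \ax{C2} contains $\succsim_1$. The average overtaking criterion contains $\relO$ but not $\succsim_1$ (see \cite{BFZ14,Jon17}). It therefore violates \ax{C2}, which is how the axioms separate Blackwell's criterion from Veinott's.
\end{remark}

\subsection{The Blackwell optimality criterion}

The $1$-optimality criterion disregards a lead that shrinks to zero. The next axiom says that such a lead does count if it eventually persists and its total over time is infinite. The axiom implies \ax{A1}.
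\begin{quote}
\ax{SO}. If $\sigma_T(u-v)>0$ for all large $T$ and $\sum_T\sigma_T(u-v)=\infty$, then $u\succ v$.
\end{quote}
We combine this strict overtaking axiom with a weaker form of \ax{C1}.
\begin{quote}
\ax{C1}$'$. If $u\succsim v$, then $u^\tau\succsim v^\tau$ for every tight clock $\tau$.
\end{quote}
Every clock used in the proofs of Theorems \ref{thm1} and \ref{thm2} is tight, so both theorems remain true with \ax{C1}$'$ in place of \ax{C1}.

\begin{theorem}\label{thm3}
The preorder $\relB$ is the greatest preorder on $\U$ that satisfies \ax{SO} and \ax{C1}$'$. It also satisfies \ax{C2}. For every preorder $\succsim$ that satisfies these three axioms,
\[
\hat u>\hat v\text{ near }1\ \Longrightarrow\ u\succ v,
\qquad\text{and}\qquad
u\succsim v\ \Longrightarrow\ \hat u\ge\hat v\text{ near }1 .
\]
\end{theorem}

\begin{proof}
Under the hypothesis of \ax{SO}, \eqref{eq:abel} gives $\hat u>\hat v$ near $1$. So $\relB$ satisfies \ax{SO}. For a tight clock, $\hat p(\beta)\ge\sup_nq_n\beta^n$ almost surely, and this nonrandom bound tends to $1$ as $\beta\to1^-$. Thus \ax{C1}$'$ follows from \eqref{eq:clock}. Axiom \ax{C2} holds because $\hat p$ is an increasing homeomorphism of $[0,1)$.

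Let $\succsim$ satisfy \ax{SO} and \ax{C1}$'$. Suppose that $u\succsim v$ holds but $u\relB v$ does not, and put $d=(v-u)/\|v-u\|$. There are $0=b_0<b_1<\cdots$ tending to $1$ with $\hat d(b_k)>0$ for all $k\ge1$. For $k\ge2$, let
\[
c_k=\min\{\hat d(b_{k-1}),\hat d(b_k)\},\qquad\varepsilon_k=\tfrac16\min\{c_k,c_{k+1}\},
\]
and let $\varepsilon_1=1$. Apply Lemma \ref{lem3}. If $k\ge3$ and $m_{k-1}<T\le m_k$, then $\sigma_T(d^\tau-r)$ is a convex combination of $\hat d(b_{k-1})$ and $\hat d(b_k)$. Hence
\[
\sigma_T(d^\tau)\ge c_k-\varepsilon_k-2\varepsilon_{k-1}\ge c_k/2 .
\]
There are at least $1/\varepsilon_k\ge6/c_k$ such values of $T$, so $\sum_T\sigma_T(d^\tau)=\infty$. By \ax{SO}, $v^\tau\succ u^\tau$, which contradicts \ax{C1}$'$. Thus $\succsim$ is contained in $\relB$.

Suppose in addition that $\succsim$ satisfies \ax{C2}, and let $\hat u>\hat v$ near $1$. Lemma \ref{lem4} and \ax{SO} give a renewal clock with $u^\tau\succ v^\tau$, so $u\succsim v$. The inclusion just proved excludes $v\succsim u$.
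\end{proof}

Unlike Theorem \ref{thm2}, this result does not assert that the axioms have only one solution. It leaves $u\succsim v$ undetermined when $u\ne v$ and $\hat u-\hat v$ is nonnegative near $1$ with zeros accumulating at $1$. That cannot happen for stationary policies in finite MDPs, where $\hat u-\hat v$ is a rational function.

\appendix
\section*{Appendices}
Appendix A proves Lemma \ref{lem3}. Appendix B shows that the axioms of Theorem \ref{thm2} are independent, and examines what happens when the class of clocks is changed.

\section{Construction of the clock in Lemma \ref{lem3}}

We first construct a clock for which the sum of several lengths has almost the same law as a single length. Write $\mathcal L(X)$ for the law of $X$.

\begin{lemma}\label{lem5}
Let $m\ge0$ and $J\ge1$ be integers, and let $\eta>0$. There are an integer $m'>m$ and a clock $(X_1,X_2,\dots)$ with values in $(m,m']$ such that
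\[
\|\mathcal L(s+X_1+\dots+X_j)-\mathcal L(X_1)\|_1\le\eta
\]
for all integers $0\le s\le Jm$ and $1\le j\le J$.
\end{lemma}

\begin{proof}
Let $\alpha>0$, and let $\theta$ have density $\alpha\theta^{\alpha-1}$ on $(0,1)$. Given $\theta$, let $Y_1,Y_2,\dots$ be independent, with $\PP(Y_i=n\mid\theta)=\theta(1-\theta)^{n-1}$. For $n\ge j$,
\begin{align*}
\PP(Y_1+\dots+Y_j=n)&=\binom{n-1}{j-1}\int_0^1\alpha\,\theta^{j+\alpha-1}(1-\theta)^{n-j}\,d\theta\\
&=\frac{\alpha\,\Gamma(j+\alpha)\,\Gamma(n)}{\Gamma(j)\,\Gamma(n+\alpha+1)}
=f(n)\prod_{i=1}^{j-1}\Bigl(1+\frac\alpha i\Bigr),
\end{align*}
where $f=\mathcal L(Y_1)$ is the Yule--Simon distribution. The function $f$ is decreasing, and $f(1)=\alpha/(1+\alpha)\le\alpha$. Hence $\PP(s+Y_1+\dots+Y_j=n)\ge f(n-s)\ge f(n)$ for $n\ge s+j$. It follows that
\[
\|\mathcal L(s+Y_1+\dots+Y_j)-f\|_1\le2\sum_{n<s+j}f(n)\le2J(m+1)\alpha .
\]
Choose $m'>m$ with $\PP(Y_1>m')\le\alpha$, and put $X_i=\min\{\max\{Y_i,m+1\},m'\}$. Then $\PP(X_i\ne Y_i)\le(m+1)\alpha$. Replacing $Y$ by $X$ therefore moves each of the two laws by at most $2J(m+1)\alpha$. It suffices to take $\alpha=\eta/(6J(m+1))$.
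\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
Put $m_0=0$, and suppose that $m_{k-1}$ has been defined. Choose $J_k\ge1$ with $\sum_{t>J_k}b_k^t\le\varepsilon_k/4$. Let $X^{(k)}$ be the clock of Lemma \ref{lem5} for $m=m_{k-1}$, $J=J_k$ and $\eta=\varepsilon_k/(2J_k)$. Let $\theta_k$ be its mixing parameter, and put $h^{(k)}=\mathcal L(X^{(k)}_1)$. Choose an integer upper bound $m_k$ for $X^{(k)}$ so large that $m_k-m_{k-1}\ge1/\varepsilon_k$ and, if $k\ge2$,
\begin{equation}\label{eq:gap}
\sum_{t>m_k/m_{k-1}}b_{k-1}^t\le\varepsilon_k .
\end{equation}
Take the clocks $X^{(1)},X^{(2)},\dots$ to be independent. Independently of them, let $K_1,K_2,\dots$ be i.i.d.\ labels in $\N$ with $\PP(K_i\le k)=b_k$. Define
\[
\tau_i=X_i^{(K_i)} .
\]
Given $\theta_1,\theta_2,\dots$, the $\tau_i$ are i.i.d., and $\tau_i\le m_k$ has conditional probability $b_k$. So $\tau$ is a tight clock.

Let $M_t=\max\{K_1,\dots,K_t\}$. Then $\PP(M_t=k)=b_k^t-b_{k-1}^t$, and therefore
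\[
\sum_td_t\,\PP(M_t=k)=\hat d(b_k)-\hat d(b_{k-1}).
\]
Thus \eqref{eq:decomp} holds with $r=\sum_kr^{(k)}$, where
\[
r^{(k)}_n=\sum_td_t\bigl[\PP(S_t=n,\,M_t=k)-\PP(M_t=k)\,h^{(k)}_n\bigr].
\]
Note that $r^{(k)}_n=0$ for $n\le m_{k-1}$, so the sum over $k$ is finite in each coordinate.

Let $t\le J_k$. Condition on the labels $K_1,\dots,K_t$, with $M_t=k$, and on the clocks $X^{(l)}$ with $l<k$. Then $S_t$ is a constant in $[0,J_km_{k-1}]$ plus the sum of $j$ distinct terms of $X^{(k)}$, where $1\le j\le J_k$. By exchangeability and Lemma \ref{lem5}, its conditional law is within $\varepsilon_k/(2J_k)$ of $h^{(k)}$. For $t>J_k$ we use only that two laws are at distance at most $2$. This gives
\[
\|r^{(k)}\|_1\le\|d\|\Bigl(J_k\cdot\frac{\varepsilon_k}{2J_k}+2\sum_{t>J_k}b_k^t\Bigr)\le\|d\|\,\varepsilon_k,
\]
which proves (i).

For (ii), let $k\ge3$ and $m_{k-1}<T\le m_k$. The terms $r^{(l)}$ with $l>k$ contribute nothing to $\sigma_T(r)$. Those with $l=k$ and $l=k-1$ contribute at most $\|d\|(\varepsilon_k+\varepsilon_{k-1})$ in absolute value. For $l\le k-2$ we have $\sigma_T(h^{(l)})=1$, so
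\[
\sum_{l\le k-2}\sigma_T(r^{(l)})=-\sum_td_t\,\PP(S_t>T,\,M_t\le k-2).
\]
On the event $M_t\le k-2$ we have $S_t\le tm_{k-2}$. Only terms with $t>m_{k-1}/m_{k-2}$ can therefore be nonzero, and each probability is at most $b_{k-2}^t$. By \eqref{eq:gap}, the sum is at most $\|d\|\varepsilon_{k-1}$ in absolute value.
\end{proof}

\section{Logical independence}

Several of the examples use the following stream $x$. Let $n_k=(2k+1)!$ for $k\in\N$, and define $x$ through its partial sums:
\[
\sigma_T(x)=\min\{\sqrt k,\ T-n_k,\ 2n_k-T\}\quad\text{if }n_k\le T\le2n_k,
\]
and $\sigma_T(x)=0$ for all other $T$. Then $\|x\|\le1$ and $\hat x\ge0$. Call a sequence $(\beta_k)$ in $(0,1)$ \emph{adapted} if $(1-\beta_k)n_k$ stays in a compact subset of $(0,\infty)$. Along an adapted sequence, \eqref{eq:abel} gives
\[
\hat x(\beta_k)\ge(1-\beta_k)\,\beta_k^{2n_k}\,\sqrt k\,(n_k-2\sqrt k-1)\to\infty .
\]
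On the other hand,
\[
\hat x\Bigl(1-\frac1{(2k)!}\Bigr)\le\frac{2\,(2k-1)!\,\sqrt k}{(2k)!}+\sum_{j\ge k}\sqrt j\,e^{-(2j+1)}\to0 .
\]
In particular, $x\succsim_10$, while $\succsim_1$ does not rank $x$ and $e_1$.

\subsection*{Independence of the axioms in Theorem \ref{thm2}}

For each axiom we give a preorder, different from $\succsim_1$, that satisfies the other four. By Theorem \ref{thm2} it violates the remaining one. Throughout, $d=u-v$.

\medskip
\noindent\emph{Without \ax{A1}.} Let all streams be indifferent.

\medskip
\noindent\emph{Without \ax{A2}.} Let $u\succsim v$ mean that $\hat d\ge0$ on all of $(0,1)$. Axiom \ax{A1} is clear, \ax{A3} follows by letting $n\to\infty$ at each $\beta$, and \ax{C1} and \ax{C2} follow from \eqref{eq:clock}. Here $e_1\succ e_2$.

\medskip
\noindent\emph{Without \ax{A3}.} Let $u\succsim v$ mean that $u\succsim_1v$ and that $\hat d$ has finite negative variation on $[0,1)$. Negative variation is subadditive, and it is finite for increasing functions and for polynomials. This gives transitivity, \ax{A1} and \ax{A2}. It is unchanged by composition with $\hat p$ and is not increased by averaging. This gives \ax{C1} and \ax{C2}. But $x\succsim0$ fails.

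\medskip
\noindent\emph{Without \ax{C1}.} Let $u\succsim v$ mean that either $u\succsim_1v$, or $\hat d$ is bounded below and unbounded above on $[0,1)$. This relation is transitive and contains $\succsim_1$. It agrees with $\succsim_1$ whenever $\hat d$ has a limit in $[-\infty,\infty]$ at $1$. So it satisfies \ax{A1}--\ax{A3}. It is invariant in both directions under renewal clocks. Here $x\succsim e_1$.

\medskip
\noindent\emph{Without \ax{C2}.} Take $\relO$; see Proposition \ref{prop1} and Example \ref{ex1}.

\subsection*{The class of clocks}

The fourth example shows that Theorems \ref{thm1} and \ref{thm2} fail if \ax{C1} is imposed only for renewal clocks.

They also fail if \ax{C1} and \ax{C2} are imposed only for clocks whose law $p$ has finite mean almost surely. To see this, let $u\succsim v$ mean that $\hat d$ is bounded below and that $\liminf_k\hat d(\beta_k)\ge0$ for every adapted sequence. This preorder satisfies \ax{A1}--\ax{A3} for the same reasons as the fourth example. If $p$ has finite mean, then $(1-\hat p(\beta))/(1-\beta)$ tends to that mean, so $\hat p$ and its inverse map adapted sequences to adapted sequences. The restricted forms of \ax{C1} and \ax{C2} now follow from \eqref{eq:clock} and Fatou's lemma. Again $x\succsim e_1$, so $\succsim$ is not contained in $\succsim_1$.

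Finally, exchangeability cannot be dropped without losing the existence of optimal policies. Suppose that $\succsim$ satisfies \ax{A1}, \ax{A2} and \ax{C1}, and that it is also preserved by every deterministic sequence $\tau$ of period lengths. Let $u\succsim v$. Starting from $S_1=1$, choose alternately $\beta_t\in(1-1/t,1)$ and an integer $S_{t+1}>S_t$ so that
\[
\Bigl|\sum_{i\le t}d_i\beta_t^{S_i}-\sigma_t(d)\Bigr|\le\frac1t
\qquad\text{and}\qquad
\|d\|\,\frac{\beta_t^{S_{t+1}}}{1-\beta_t}\le\frac1t .
\]
For the resulting lengths, $|\widehat{d^\tau}(\beta_t)-\sigma_t(d)|\le2/t$. Theorem \ref{thm1} gives $u^\tau\succsim_1v^\tau$, and hence $u\relO v$. So $\succsim$ is contained in $\relO$, and Example \ref{ex1} has no $\succsim$-optimal policy.

\end{document}
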